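\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Cor}{\mathrm{Cor}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Periodic trawl processes: When does the autocovariance determine the seasonal profile?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel of a periodic trawl process consists of a periodic profile and a decreasing trawl function. This article asks whether the autocovariance determines the profile, phases included, when the period and the trawl function are unknown. For trawl functions which do not decay exponentially and are $m$-monotone at infinity, we prove that every continuous profile is determined, up to scale and a trivial delay, if and only if $m>2$. Monotonicity alone determines the amplitudes of the harmonics, and any order $m>1$ determines the Fourier modulus of one period, but a profile and its mirror image can share an autocovariance even when both trawl functions are convex. Within the class of superposition trawls, the profile and the trawl function are both determined, up to the same ambiguities, if and only if the trawl function is not exponential. We also give results for discretely observed parametric profiles and supGamma trawls, and we correct a factorisation of the autocorrelation function stated in the literature.
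\end{abstract}
\noindent{\it MSC2020 subject classifications:} Primary 60G10, 62M10; secondary 62M15, 60G57, 42A38, 26A48.

\section{Introduction}
Seasonal models for prices, demand and weather are often fitted through their autocorrelations. Before a fitted daily or weekly pattern is interpreted, one needs to know whether another pattern would have produced the same autocorrelations. For stationary moving averages the answer is discouraging. The autocovariance records only the modulus of the Fourier transform of the kernel, and many kernels have the same modulus, see \citet{Ak}, \citet{Wa} and the survey by \citet{GKR}. The missing phase is usually obtained from higher-order cumulants, as in \citet{LR}, or from cyclostationarity, as in \citet{TXK}. Neither is available for a stationary Gaussian process.

Trawl processes, see \citet{WT}, \citet{BN} and \citet{BNLSV}, do not have this problem. Their trawl function $g$ is proportional to the derivative of the autocovariance, which is the basis of the nonparametric estimator of \citet{SV}. \citet{V} introduced \emph{periodic} trawl processes by weighting the trawl set with a periodic function $p$, which we call the \emph{profile}. She developed moment estimators, applied them to electricity prices, and left identifiability conditions for parametric models to future work. Recently, \citet{NS} have fitted models with several harmonics, and with exponential or supGamma trawl functions, to the autocorrelations of electricity load.

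A periodic trawl process can be viewed as a sum of pulses, each of which follows $p$ until the end of a random lifetime. Its spectral density averages the squared Fourier moduli of the truncations of $p$ against an unknown lifetime distribution. We ask whether this single average determines $p$. To our knowledge, the question has not been studied. We find that it often does: the variation in the lifetimes restores the phases, even though their distribution is unknown. What is needed is a shape constraint on $g$, and for heavy tails we determine the exact order of monotonicity required.

The closest uniqueness results we know of recover an analytic function from its modulus on two parallel lines, see \citet{MW} and \citet{We1,We2}. There the two moduli are observed separately. We use their reflection argument for superposition trawls, after showing that the moduli can be extracted from one autocovariance function. Trawl functions of finite order of monotonicity need a different argument.

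\subsection{Outline and main contributions of the article}
Section \ref{sec:back} fixes the model and the normalisations. Section \ref{sec:heavy} contains the main result: among heavy-tailed trawl functions which are $m$-monotone at infinity, every profile is identified up to scale if $m>2$ (Theorem \ref{thm:main}), and this fails if $m\le2$ (Theorem \ref{thm:sharp}). It also describes the ambiguity that remains in $g$. Section \ref{sec:sup} shows that, among superposition trawls, identification of the pair $(p,g)$ up to scale fails precisely for exponential $g$ (Theorem \ref{thm:sup}). Section \ref{sec:grid} treats two classes of models observed on a fixed grid, and Section \ref{sec:conc} concludes. All proofs are given in the Appendix.

\section{Periodic trawl processes and classes of trawl functions}\label{sec:back}
\subsection{Background}
\begin{definition}
A \emph{profile} is a continuous periodic function $p:[0,\infty)\to\R$ which does not vanish identically on any interval $[0,\epsilon]$. A \emph{trawl function} is a continuous, non-increasing, integrable function $g:[0,\infty)\to[0,\infty)$ with $g(0)>0$.
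\end{definition}
Let $L$ be a homogeneous L\'evy basis on $\R^2$ whose seed $L'$ has variance one. The periodic trawl process is
\[
Y_t=\int_{\R\times(-\infty,t]}p(t-s)\ind_{(0,g(t-s))}(x)L(dx,ds).
\]
By \citet[Proposition 5]{V}, its autocovariance is
\begin{equation}\label{eq:gamma}
\gamma(t)=\gamma_{p,g}(t)=\Cov(Y_0,Y_t)=\int_0^\infty p(u)p(t+u)g(t+u)du,\qquad t\ge0.
\end{equation}
If $L'$ is centred Gaussian, then $\gamma$ is equivalent to the law of $Y$.

\begin{remark}
There are two trivial ambiguities. If $p$ vanished on $[0,c]$, then $(p(c+\cdot),g(c+\cdot))$ would give the same $\gamma$. Our definition of a profile removes this delay. Also, $(Cp,g/C^2)$ gives the same $\gamma$ for any $C\neq0$. A factor $\Var(L')$ in \eqref{eq:gamma} can be absorbed into $g$, so our results apply to autocorrelations as well, with one more free constant.
\end{remark}

For a period $\tau>0$ of $p$, not necessarily minimal, we write
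\begin{gather*}
F(z)=\int_0^\tau p(u)e^{-zu}du,\qquad P(z)=\frac{F(z)}{1-e^{-\tau z}},\\
p_\omega=\lim_{T\to\infty}\frac1T\int_0^Tp(u)e^{-i\omega u}du,\qquad G(t)=\int_t^\infty g(u)du.
\end{gather*}
Thus $P$ is the meromorphic continuation of the Laplace transform of $p$, and $p_\omega$ is the Fourier coefficient at frequency $\omega\in\R$. A tilde marks the objects belonging to a second pair $(\tilde p,\tilde g)$. Unless stated otherwise, $p$ and $\tilde p$ are not assumed to have a common period.

\subsection{Classes of trawl functions}
\begin{definition}
A trawl function $g$ is \emph{heavy-tailed} if there is no $\epsilon>0$ with $g(t)=O(e^{-\epsilon t})$. For real $m\ge1$, it is \emph{$m$-monotone at infinity} if there is a positive measure $\nu$ such that
\begin{equation}\label{eq:mm}
g(t)=\int_{(t,\infty)}(\ell-t)^{m-1}\nu(d\ell)\quad\text{for all sufficiently large }t.
\end{equation}
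It is a \emph{superposition trawl function} if $g(t)=\int e^{-\lambda t}\mu(d\lambda)$ for all $t\ge0$, where $\mu$ is a positive measure on $(0,\infty)$ with $\int(1+1/\lambda)\mu(d\lambda)<\infty$. It is \emph{exponential} if $\mu$ is concentrated at one point.
\end{definition}
Representation \eqref{eq:mm} is the multiple monotonicity of \citet{Wi}, imposed on the tail only. Every trawl function satisfies it with $m=1$. The case $m=2$ means that $g$ is eventually convex, and $m=3$ means that $-g'$ is eventually convex. The classes shrink as $m$ grows, because for $m'<m$ the function $(\ell-t)^{m-1}$ is a constant multiple of $\int_t^\ell(s-t)^{m'-1}(\ell-s)^{m-m'-1}ds$. Superposition trawl functions are $m$-monotone for every $m$.

\begin{example}
The supGamma trawl function $g(t)=(1+t/\alpha)^{-H}$, with $\alpha>0$ and $H>1$, corresponds to $\mu(d\lambda)=\Gamma(H)^{-1}\alpha^H\lambda^{H-1}e^{-\alpha\lambda}d\lambda$. It is heavy-tailed in both the long-memory case $H\le2$ and the short-memory case $H>2$.
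\end{example}

\section{Identification for heavy-tailed trawl functions}\label{sec:heavy}
\subsection{Identification of the profile}
\begin{theorem}\label{thm:main}
Let $p,\tilde p$ be profiles and let $g,\tilde g$ be trawl functions which are $m$-monotone at infinity, $m\ge1$. Suppose that $g$ is heavy-tailed and that $\gamma(t)=\tilde\gamma(t)$ for all sufficiently large $t$.
\begin{enumerate}
\item There is a $\kappa>0$ such that $|\tilde p_\omega|=\kappa|p_\omega|$ for all $\omega\in\R$. In particular, $p$ and $\tilde p$ have the same periods.
\item If $m>1$, then $|\tilde F(i\omega)|=\kappa|F(i\omega)|$ for all $\omega\in\R$, where both transforms are taken over the same period.
\item If $m>2$, then $\tilde p=\kappa p$ or $\tilde p=-\kappa p$.
\end{enumerate}
\end{theorem}
The profiles need not be smooth or positive, and no regular variation of $g$ is assumed.

The role of $m$ can be explained as follows. The seasonal difference $\gamma(t)-\gamma(t+\tau)$ depends on $g$ only through its values on $[t,t+\tau]$. On suitable distant windows, $g$ is close to a polynomial of any given degree $d<m$, with an error that is small relative to the leading coefficient. This reveals the first $d$ derivatives of $\log F$, up to constants, at the harmonics present in $p$. Two derivatives turn out to determine $F$ up to scale.

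\subsection{Sharpness of the thresholds}
Both thresholds are sharp, even if one of the two models has a supGamma trawl function.
\begin{theorem}\label{thm:sharp}
Let $g$ be a supGamma trawl function and $\tau>0$. All trigonometric polynomials below are real and $\tau$-periodic.
\begin{enumerate}
\item Let $p$ be a strictly positive trigonometric polynomial. For every trigonometric polynomial $\tilde p$ which is sufficiently close to $p$ and satisfies $|\tilde p_\omega|=|p_\omega|$ for all $\omega$, there is a trawl function $\tilde g$ with $\tilde\gamma=\gamma$ on $[0,\infty)$.
\item There are a strictly positive trigonometric polynomial $p$ of degree two and a convex trawl function $\tilde g$ such that the mirror image $\tilde p(u)=p(-u)$ is not a multiple of $p$, and yet $\tilde\gamma=\gamma$ on $[0,\infty)$.
\end{enumerate}
In both cases one can take $g/2\le\tilde g\le3g/2$.
\end{theorem}
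The second part shows that Theorem \ref{thm:main}(3) fails for every $m\le2$. The first says that, under monotonicity alone, any small change of the phases can be absorbed by the trawl function. If $p$ is not constant, such a change can alter $p(0)=\lim_{\omega\to\infty}\omega|P(i\omega)|$. Hence Theorem \ref{thm:main}(2) fails for $m=1$.

\subsection{Identification of the trawl function}
Unlike in the non-periodic case, $g$ need not be determined even when $p$ is known.
\begin{proposition}\label{prop:g}
Let $p$ be a profile and let $g,\tilde g$ be any trawl functions. Then $\gamma_{p,g}=\gamma_{p,\tilde g}$ if and only if $p\,(g-\tilde g)$ lies in the closed span, in $L^2(0,\infty)$, of the functions $t^je^{-\zeta t}$, where $\zeta$ is a zero of $F$ with $\re\zeta>0$ and $j\ge0$ is smaller than its multiplicity. In particular, if $F$ has no such zero, then $\gamma_{p,g}=\gamma_{p,\tilde g}$ implies $g=\tilde g$ on $\{p\ne0\}$.
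\end{proposition}
\begin{example}
For $p(u)=2\pm\sin u$ we have $P(z)=(2z^2\pm z+2)/(z(z^2+1))$. With the plus sign there is no zero in the right half-plane, and $g$ is determined. With the minus sign, $(1+i\sqrt{15})/4$ is a zero. If $g$ is supGamma and $\epsilon$ is small, then
\[
\tilde g(t)=g(t)+\epsilon\,\frac{e^{-t/4}\cos(\sqrt{15}\,t/4)}{2-\sin t}
\]
is a trawl function which gives the same autocovariance. It is $m$-monotone at infinity for every $m$, since each of its derivatives eventually has the sign of the corresponding derivative of $g$.
\end{example}

\section{Identification for superposition trawl functions}\label{sec:sup}
\subsection{The exponential trawl is the only exception}
Within the class of superposition trawls, no condition on the tail is needed.
\begin{theorem}\label{thm:sup}
Let $p,\tilde p$ be profiles and let $g,\tilde g$ be superposition trawl functions.
\begin{enumerate}
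\item If $g$ is not exponential, then $\tilde\gamma=\gamma$ if and only if $\tilde p=Cp$ and $\tilde g=g/C^2$ for some $C\ne0$.
\item If $g(t)=g(0)e^{-\lambda t}$, then $\tilde\gamma=\gamma$ if and only if, for some $\kappa>0$, we have $\tilde g=g/\kappa^2$ and $|\tilde P|=\kappa|P|$ on the line $\re z=\lambda/2$. For every $\tau$-periodic $p$, there is such a $\tilde p$ which has period $2\tau$ and is not a multiple of $p$.
\end{enumerate}
\end{theorem}
\begin{example}
Let $g(t)=\tilde g(t)=e^{-\lambda t}$, $p\equiv1$ and $\tilde p(u)=1+\lambda^2(1-\cos u)-2\lambda\sin u$. Then $\tilde P(z)/P(z)=((z-\lambda)^2+1)/(z^2+1)$ has modulus one on $\re z=\lambda/2$, so $\tilde\gamma(t)=e^{-\lambda t}/\lambda$. The Gaussian periodic trawl process with the non-constant profile $\tilde p$ is therefore an Ornstein--Uhlenbeck process. With an exponential trawl, the autocovariance need not even reveal that the profile is seasonal.
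\end{example}

\subsection{A note on the factorisation of the autocorrelation function}
Proposition 6 of \citet{V}, which is also quoted by \citet{NS}, asserts that
\begin{equation}\label{eq:fact}
\Cor(Y_0,Y_t)=c(t)G(t)/G(0)
\end{equation}
for a $\tau$-periodic function $c$ with $c(0)=1$. This is correct for exponential $g$. In general it is not, because the intermediate point in the mean value argument given there depends on $t$.
\begin{proposition}\label{prop:fact}
Let $g$ be a superposition trawl function whose measure $\mu$ has a density, for instance a supGamma trawl function. Then \eqref{eq:fact} holds only if the profile is constant.
\end{proposition}
The supGamma estimators in \citet[Section 5.2]{V} are derived from \eqref{eq:fact}, so their moment equations should be replaced by ones based on \eqref{eq:gamma}. An asymptotic factorisation does hold, see \eqref{eq:asym} below. Its periodic factor depends only on the amplitudes $|p_\omega|$, so the phases recovered in Theorem \ref{thm:main} are carried by the remainder.

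\section{Identification from discrete observations}\label{sec:grid}
Suppose now that $Y$ is sampled on a grid of fixed width $\Delta$ and that the period $\tau=N\Delta$, $N\in\N$, is known. Our first result leaves the trawl function nonparametric.
\begin{proposition}\label{prop:grid}
Let $p,\tilde p$ be non-zero $\tau$-periodic real trigonometric polynomials of degree less than $N/2$. Let $g,\tilde g$ be $m$-monotone at infinity for some $m>2$, with $g$ heavy-tailed. If $\gamma(j\Delta)=\tilde\gamma(j\Delta)$ for all large $j$, then $\tilde p$ is a multiple of $p$.
\end{proposition}
For daily data with a weekly period, this allows seven free coefficients, one for each day. If the trawl function is known to be supGamma, the restriction on the degree can be dropped.
\begin{proposition}\label{prop:supgamma}
Consider the models with a $\tau$-periodic profile $p$ and $g(t)=(1+t/\alpha)^{-H}$. The values $\gamma(n\tau)$, $n\ge0$, determine $\alpha$, $H$ and the function $p^2$. If $p$ is a trigonometric polynomial of bounded degree and $(p,\alpha,H)$ ranges over a compact subset of $\{p\ne0,\alpha>0,H>1\}$, then a fixed finite set of these lags determines $\alpha$, $H$ and, up to sign, $p$.
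\end{proposition}
For the kernel parameters of this model, with $\Var(L')=1$ and the sign of $p$ fixed, this provides the identifiability that the generalised method of moments in \citet[Section 6]{V} assumes, once enough lags are used.

\section{Conclusion and outlook}\label{sec:conc}
The autocovariance of a periodic trawl process can determine the phases of its profile, although the process is stationary and may be Gaussian. For heavy tails this is guaranteed by monotonicity of any order greater than two, and not by convexity. Among superposition trawls it fails only for the exponential one, whose fitted profiles should therefore be interpreted with care.

Our results concern identification and give no rates of estimation. The proof of Theorem \ref{thm:main} uses terms comparable to the curvature of $g$ at large lags, so we expect nonparametric estimation of the phases to be difficult. Minimax rates, an explicit number of lags in Proposition \ref{prop:supgamma}, and light-tailed trawl functions outside the superposition class remain to be studied.

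\appendix
\section{Appendix}
We write $z_k=2\pi ik/\tau$ for $k\in\Z$, and
\[
A(t,\lambda)=\int_0^\tau p(u)p(t+u)e^{-\lambda u}du,\qquad R(t)=A(t,0)/\tau .
\]
Both functions are $\tau$-periodic in $t$, and Fubini's theorem gives
\begin{equation}\label{eq:Afourier}
\int_0^\tau A(t,\lambda)e^{z_kt}dt=F(-z_k)F(z_k+\lambda).
\end{equation}
In particular, the Fourier coefficients of $R$ are $|p_\omega|^2$. Shifting $u$ by $\tau$ in \eqref{eq:gamma}, we get
\begin{equation}\label{eq:diff}
\gamma(t)-\gamma(t+\tau)=\int_0^\tau p(u)p(t+u)g(t+u)du.
\end{equation}
The periodic function $u\mapsto p(u)p(t+u)-R(t)$ has mean zero, so its integral over any interval is at most $2\tau\|p\|_\infty^2$ in modulus. Since $g$ is non-increasing, the second mean value theorem yields
\begin{equation}\label{eq:asym}
|\gamma(t)-R(t)G(t)|\le2\tau\|p\|_\infty^2\,g(t).
\end{equation}

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:grid}}
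\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Let $\Phi=G+\tilde G$. As $\Phi(t-1)\ge g(t)$, the function $\Phi$ does not decay exponentially. Hence $\limsup_{t\to\infty}\Phi(t+n)/\Phi(t-1)=1$ for each $n$, and there are $t_n\to\infty$ with $\Phi(t_n+n)\ge(1-1/n)\Phi(t_n-1)$. For $0\le s\le n$, both $G(t_n)-G(t_n+s)$ and $g(t_n+s)$ are at most $\Phi(t_n-1)-\Phi(t_n+n)=o(\Phi(t_n))$. The same holds for $\tilde G$ and $\tilde g$.

Along a subsequence, $G(t_n)/\Phi(t_n)\to a\in[0,1]$, $t_n\to\theta$ modulo $\tau$, and $t_n\to\tilde\theta$ modulo $\tilde\tau$. Dividing $\gamma(t_n+s)=\tilde\gamma(t_n+s)$ by $\Phi(t_n)$ and using \eqref{eq:asym}, we obtain
\[
aR(\theta+s)=(1-a)\tilde R(\tilde\theta+s),\qquad s\ge0.
\]
Neither $R$ nor $\tilde R$ vanishes identically, so $0<a<1$. Comparing the moduli of the Fourier coefficients gives $a|p_\omega|^2=(1-a)|\tilde p_\omega|^2$. The periods agree, since they are determined by the set of frequencies with non-zero coefficients.
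\end{proof}

From now on in this subsection, $\tau$ is a common period of $p$ and $\tilde p$. The remaining parts rest on three lemmas.

\begin{lemma}\label{lem:window}
Let $d\in\{1,2\}$, let $g,\tilde g$ be $m$-monotone at infinity with $m>d$, and let $g$ be heavy-tailed. For all $M,\eta>0$ there are arbitrarily large $n\in\N$ and real polynomials $Q,\tilde Q$ of degree at most $d$, whose coefficients $a,\tilde a$ of $t^d$ are not both zero, such that
\[
|g(n\tau+t)-Q(t)|+|\tilde g(n\tau+t)-\tilde Q(t)|\le\eta(|a|+|\tilde a|),\qquad0\le t\le M.
\]
\end{lemma}
\begin{proof}
We may assume that $m=d+\beta$ with $0<\beta<1$. Let $\sigma=\nu+\tilde\nu$ be the sum of the measures in \eqref{eq:mm}, and let $K\ge2M$ be a multiple of $\tau$. Put
\[
s_n=\sigma((n\tau,\infty)),\quad u_n=\sigma((n\tau,n\tau+K]),\quad v_n=\int_{(n\tau+K,\infty)}(\ell-n\tau)^{\beta-1}\sigma(d\ell).
\]
For large $n$ these are finite, and $v_n>0$ because $g$ has unbounded support.

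We claim that $\liminf_n u_n/v_n=0$. Otherwise $v_n\le Cu_n$ for all $n\ge n_0$. Let $r>K/\tau$ be an integer. If $\ell>(n+r)\tau$, then the numbers $\ell-j\tau$, $j\ge n$, meet each interval $(l\tau,(l+1)\tau]$ with $K/\tau\le l<r$. Therefore, for $n\ge n_0$,
\[
s_{n+r}\sum_{l=K/\tau}^{r-1}((l+1)\tau)^{\beta-1}\le\sum_{j\ge n}v_j\le C\sum_{j\ge n}u_j\le\frac{CK}\tau s_n .
\]
The sum on the left diverges as $r\to\infty$. So there is an $r$ with $s_{n+r}\le s_n/2$ for all $n\ge n_0$. By \eqref{eq:mm}, $g$ then decays exponentially, which is a contradiction.

For $x>K$ and $0\le t\le M$, Taylor's formula gives
\[
\Big|(x-t)^{m-1}-\sum_{j=0}^d\binom{m-1}{j}(-t)^jx^{m-1-j}\Big|\le C_1x^{\beta-2}\le\frac{C_1}Kx^{\beta-1},
\]
where $C_1$ depends only on $m$ and $M$. Define $Q$ and $\tilde Q$ by integrating this Taylor polynomial, with $x=\ell-n\tau$, over $\ell>n\tau+K$ against $\nu$ and $\tilde\nu$. Then $|a|+|\tilde a|=\binom{m-1}dv_n>0$, and the total error is at most $K^{m-1}u_n+C_1v_n/K$. It remains to choose $K$ large, and then $n$ according to the claim.
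\end{proof}

\begin{lemma}\label{lem:jet}
Let $d\in\{1,2\}$, and assume either the hypotheses of Theorem \ref{thm:main} with $m>d$ or those of Proposition \ref{prop:grid}. Then there is a real-analytic function $v$ near $0$, with $v(0)>0$, such that for every $k\in\Z$
\begin{equation}\label{eq:jet}
\tilde F(-z_k)\tilde F(z_k+\lambda)=v(\lambda)F(-z_k)F(z_k+\lambda)+O(\lambda^{d+1}),\qquad\lambda\to0.
\end{equation}
\end{lemma}
\begin{proof}
Let $M=(d+2)\tau$. Let $\mathcal T=[0,(d+1)\tau]$ in the first case and $\mathcal T=[0,(d+1)\tau]\cap\Delta\Z$ in the second. Define a bounded linear map $\mathcal L:C[0,M]^2\to C(\mathcal T)$ by
\[
\mathcal L(h,\tilde h)(t)=\int_0^\tau\big[p(u)p(t+u)h(t+u)-\tilde p(u)\tilde p(t+u)\tilde h(t+u)\big]du.
\]
By \eqref{eq:diff}, $\mathcal L$ annihilates $(g(n\tau+\cdot),\tilde g(n\tau+\cdot))$ for all large $n$.

We claim that $\mathcal L$ also annihilates a pair $(Q,\tilde Q)$ of polynomials of degree at most $d$ whose coefficients $a,\tilde a$ of $t^d$ are not both zero. If not, the linear map $(Q,\tilde Q)\mapsto(a,\tilde a)$ factors through $\mathcal L$ on this finite-dimensional space, so that $|a|+|\tilde a|\le C\|\mathcal L(Q,\tilde Q)\|$ for a fixed $C$. For the pairs of Lemma \ref{lem:window}, the right-hand side is at most $C\|\mathcal L\|\eta(|a|+|\tilde a|)$. This is impossible for small $\eta$.

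Let $[\lambda^j]$ denote the Taylor coefficient of order $j$ at $0$. There are real polynomials $w,\tilde w$ with $Q(t)=[\lambda^d]\,w(\lambda)e^{-\lambda t}$ and $\tilde Q(t)=[\lambda^d]\,\tilde w(\lambda)e^{-\lambda t}$, and then $(w(0),\tilde w(0))=(-1)^dd!\,(a,\tilde a)\ne(0,0)$. The equation $\mathcal L(Q,\tilde Q)=0$ becomes
\[
\sum_{j=0}^d\frac{(-t)^j}{j!}b_{d-j}(t)=0\quad(t\in\mathcal T),\qquad b_j(t)=[\lambda^j]\big(w(\lambda)A(t,\lambda)-\tilde w(\lambda)\tilde A(t,\lambda)\big).
\]
The $b_j$ are $\tau$-periodic. Evaluating at $t,t+\tau,\dots,t+d\tau$ shows that $b_0,\dots,b_d$ vanish on $\mathcal T\cap[0,\tau]$. Hence they vanish everywhere: in the second case they are trigonometric polynomials of degree less than $N/2$ with $N$ zeros per period.

Since $A(0,0)$ and $\tilde A(0,0)$ are positive, $b_0(0)=0$ implies that $w(0)$ and $\tilde w(0)$ are non-zero and of the same sign. Now put $v=w/\tilde w$ and apply \eqref{eq:Afourier}.
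\end{proof}

The third lemma is the uniqueness part of the classical theorem on sampling with derivatives, see \citet{JF}.
\begin{lemma}\label{lem:sample}
Let $f$ be integrable and vanish outside an interval $[b,b+2\tau]$. If $\int f(u)e^{-zu}du$ and its derivative vanish at every $z_k$, then $f=0$ almost everywhere.
\end{lemma}
\begin{proof}
On $[b,b+\tau]$, all Fourier coefficients of $f(u)+f(u+\tau)$ and of $uf(u)+(u+\tau)f(u+\tau)$ are zero. So both functions vanish almost everywhere, and hence so do $f(u)$ and $f(u+\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2), (3) and of Proposition \ref{prop:grid}]
Apply Lemma \ref{lem:jet} with $d=1$ if $1<m\le2$, and with $d=2$ if $m>2$. At $\lambda=0$, \eqref{eq:jet} reads $|\tilde F(z_k)|^2=v(0)|F(z_k)|^2$. In the setting of Theorem \ref{thm:main}, this shows that $v(0)=\kappa^2$. The set $S=\{k:F(z_k)\ne0\}$ is non-empty and symmetric, and it is the same for $\tilde F$. Let $\psi=\tilde F'/\tilde F-F'/F$. Taking logarithmic derivatives in \eqref{eq:jet} gives, for all $k\in S$,
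\begin{equation}\label{eq:psi}
\psi(z_k)=c:=(\log v)'(0),\qquad\text{and, if }d=2,\quad\psi'(z_k)=c':=(\log v)''(0).
\end{equation}

Consider $E(z)=\tilde F(z)\tilde F(-z)-v(0)F(z)F(-z)$, which vanishes at every $z_k$. If $k\in S$, then
\[
E'(z_k)=v(0)|F(z_k)|^2\big(\psi(z_k)-\psi(z_{-k})\big)=0.
\]
If $k\notin S$, then both factors of each product vanish at $z_k$, so again $E'(z_k)=0$. As $E$ is the Laplace transform of an integrable function on $[-\tau,\tau]$, Lemma \ref{lem:sample} gives $E\equiv0$. This proves part (2).

Now let $d=2$. From $E\equiv0$ we get $\psi(z)=\psi(-z)$. So $\psi'$ is odd, and \eqref{eq:psi} at $k$ and $-k$ forces $c'=0$. Consider
\[
W=\tilde F'F-\tilde FF'-cF\tilde F=F\tilde F\,(\psi-c).
\]
For $k\in S$ we have $W(z_k)=W'(z_k)=0$ by \eqref{eq:psi}. For $k\notin S$ the same holds, because $F(z_k)=\tilde F(z_k)=0$ and $W'=\tilde F''F-\tilde FF''-c(F'\tilde F+F\tilde F')$. As $W$ is the Laplace transform of an integrable function on $[0,2\tau]$, Lemma \ref{lem:sample} gives $W\equiv0$. Hence $\tilde F(z)=Ce^{cz}F(z)$ with real $c$ and $C\ne0$. In other words, $\tilde p\ind_{[0,\tau]}$ is a multiple of $p\ind_{[0,\tau]}$ translated by $-c$. The supports of both functions begin at $0$, so $c=0$ and $\tilde p=Cp$, where $C^2=v(0)$.
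\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
A change of time scale preserves the supGamma family, so we take $\tau=2\pi$. For a finite symmetric set $S\subset\Z$ and $p(u)=\sum_{k\in S}p_ke^{iku}$, write
\[
P(z)=\sum_{k\in S}\frac{p_k}{z-ik}=\frac{B(z)}{\Pi(z)},\qquad\Pi(z)=\prod_{k\in S}(z-ik).
\]
If $p(0)\ne0$, the polynomial $B$ has degree $|S|-1$ and leading coefficient $p(0)$. Also $B(ik)=p_k\Pi'(ik)$. The next lemma is a local converse to Lemma \ref{lem:jet}.

\begin{lemma}\label{lem:transfer}
Let $g$ be supGamma, let $m\in\{1,2\}$, and let $p^0$ be a strictly positive trigonometric polynomial with $S=\{k:p^0_k\ne0\}$. Let $p,\tilde p$ be real trigonometric polynomials with frequencies in $S$, sufficiently close to $p^0$, such that the functions
\[
w_k(\lambda)=\frac{p_kP(\lambda-ik)}{\tilde p_k\tilde P(\lambda-ik)}=\frac{p_kB(\lambda-ik)}{\tilde p_k\tilde B(\lambda-ik)},\qquad k\in S,
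\]
satisfy $w_k(\lambda)-w_0(\lambda)=O(\lambda^m)$ as $\lambda\to0$. Then there is a real $\tilde g\in C^m[0,\infty)$ with $\tilde\gamma=\gamma$ and $|\tilde g^{(j)}-g^{(j)}|\le|g^{(j)}|/2$ for $0\le j\le m$.
\end{lemma}
\begin{proof}
Let $T_pq(t)=\int_0^\infty p(u)q(t+u)du$, so that $\gamma=T_p(pg)$. We solve $T_{\tilde p}\tilde q=T_p(pg)$ and put $\tilde g=\tilde q/\tilde p$. The symbol $o(1)$ refers to $p,\tilde p\to p^0$ and is uniform in $t\ge0$.

Choose $\delta\in(0,1)$ such that $B^0(\lambda-ik)\ne0$ for all complex $|\lambda|\le\delta$ and all $k\in S$. Split $g=g_1+g_2$, where $g_1(t)=\int_{(0,\delta]}e^{-\lambda t}\mu(d\lambda)$.

\emph{The slowly decaying part.} Define
\[
\tilde q_1(t)=\sum_{k\in S}\tilde p_ke^{ikt}\int_{(0,\delta]}w_k(\lambda)e^{-\lambda t}\mu(d\lambda).
\]
This function is real. Since $T_p$ multiplies $e^{(ik-\lambda)t}$ by $P(\lambda-ik)$, and $\int\lambda^{-1}\mu(d\lambda)<\infty$, Fubini's theorem gives $T_{\tilde p}\tilde q_1=T_p(pg_1)$. On the disc $|\lambda|\le\delta$ we have $w_k=1+o(1)$ uniformly. By the Schwarz lemma, $|w_k(\lambda)-w_0(\lambda)|\le o(1)|\lambda|^m$ there. Now
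\[
\frac{\tilde q_1(t)}{\tilde p(t)}-g_1(t)=\int_{(0,\delta]}(w_0-1)e^{-\lambda t}\mu(d\lambda)+\sum_{k\in S}\frac{\tilde p_ke^{ikt}}{\tilde p(t)}\int_{(0,\delta]}(w_k-w_0)e^{-\lambda t}\mu(d\lambda).
\]
The periodic factors have uniformly bounded derivatives up to order $m$. So, for $j\le m$, the $j$th derivative of this expression is bounded by $o(1)\int\lambda^je^{-\lambda t}\mu(d\lambda)=o(1)|g^{(j)}(t)|$.

\emph{The exponentially decaying part.} Choose $\beta\in(0,\delta)$ which is not the real part of a zero of $B^0$. Let $X_j$ be the Banach space of complex $C^j$ functions on $[0,\infty)$ with finite norm $\max_{l\le j}\sup_te^{\beta t}|f^{(l)}(t)|$. Since $\mu$ has finite moments, $g_2\in X_m$. Put
\[
I_\zeta f(t)=\int_t^\infty e^{\zeta(s-t)}f(s)ds\ \ (\re\zeta<\beta),\qquad I_\zeta f(t)=-\int_0^te^{\zeta(s-t)}f(s)ds\ \ (\re\zeta>\beta).
\]
With $D=-d/dt$, the operator $I_\zeta:X_j\to X_{j+1}$ is bounded and is a right inverse of $D-\zeta$. If $\re\zeta<\beta$, it is also a left inverse. Hence $T_p=\sum_kp_kI_{ik}$ maps $X_m$ to $X_{m+1}$, depends continuously on $p$ in operator norm, and satisfies $T_p\Pi(D)=B(D)$. Let
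\[
U=p^0(0)^{-1}\,\Pi(D)\prod_\zeta I_\zeta,
\]
where the product runs over the $|S|-1$ zeros of $B^0$, with multiplicity. Then $U:X_{m+1}\to X_m$ is bounded and $T_{p^0}U$ is the identity. So, for $\tilde p$ near $p^0$, the operator $T_{\tilde p}U$ has a uniformly bounded inverse on $X_{m+1}$. The function
\[
\tilde q_2=pg_2+\re\big[U(T_{\tilde p}U)^{-1}(T_p-T_{\tilde p})(pg_2)\big]
\]
satisfies $T_{\tilde p}\tilde q_2=T_p(pg_2)$, and $\tilde q_2/\tilde p-g_2=o(1)$ in $X_m$. Finally, $|g^{(j)}(t)|\ge e^{-\beta t}\int_{(0,\beta]}\lambda^j\mu(d\lambda)$, and the integral is positive. So the $j$th derivative of $\tilde q_2/\tilde p-g_2$ is also bounded by $o(1)|g^{(j)}|$ for $j\le m$. Thus $\tilde q=\tilde q_1+\tilde q_2$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The function $\tilde g$ of Lemma \ref{lem:transfer} is positive, decreasing and integrable, and it is convex if $m=2$. It remains to verify the condition on the $w_k$. We have
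\[
\lambda p_kP(\lambda-ik)=|p_k|^2+i\lambda s_k+O(\lambda^2),\qquad s_k=\sum_{j\ne k}\frac{p_k\overline{p_j}}{k-j}.
\]
Hence $w_k(0)=|p_k|^2/|\tilde p_k|^2$, and part (1) follows with $m=1$ and $p^0=p$.

For part (2) we have $\tilde p_k=\overline{p_k}$. So $w_k(0)=1$ and $w_k'(0)=-2\im s_k/|p_k|^2$, and we need the latter to be independent of $k$. Take $S=\{-2,\dots,2\}$ and
\[
p_0=x,\qquad p_{\pm1}=-5\pm i\epsilon a,\qquad p_{\pm2}=4\pm i\epsilon b,
\]
with real $x,a,b,\epsilon$. Then $\im s_{-k}=\im s_k$, and
\[
\im s_0=\epsilon x(2a+b),\quad\im s_1=\frac\epsilon3\big(a(3x-23)-20b\big),\quad\im s_2=\frac\epsilon6\big(b(3x-28)-16a\big).
\]
Therefore $\im s_k=74\epsilon|p_k|^2$ holds for all $k\in S$ if
\begin{align*}
2a+b-74x&=0,\\
a(3x-23)-20b-222(25+\epsilon^2a^2)&=0,\\
b(3x-28)-16a-444(16+\epsilon^2b^2)&=0.
\end{align*}
For $\epsilon=0$, a solution is $(x,a,b)=(19,455,496)$. The Jacobian with respect to $(x,a,b)$ at this point is
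\[
\det\begin{pmatrix}-74&2&1\\1365&34&-20\\1488&-16&29\end{pmatrix}=-260406\ne0.
\]
By the implicit function theorem, the solution continues to small $\epsilon\ne0$. As $\epsilon\to0$, both $p$ and $\tilde p$ tend to $p^0(u)=19-10\cos u+8\cos2u\ge1$. So Lemma \ref{lem:transfer} applies with $m=2$. Since $\tilde p_0=p_0\neq0$ and $\tilde p_1\ne p_1$, the two profiles are not proportional.
\end{proof}

\subsection{Proof of Proposition \ref{prop:g}}
\begin{proof}
The function $q=p(g-\tilde g)$ is bounded and integrable, so it lies in $L^2(0,\infty)$. Both autocovariances tend to zero. By \eqref{eq:diff}, they are therefore equal if and only if $q$ is orthogonal to all right translates of $p\ind_{[0,\tau]}$. By the Beurling--Lax theorem, see \citet{Lax}, the closed span of these translates consists of the functions whose Laplace transform is divisible by the inner factor of $F$ in the Hardy space $H^2$ of the right half-plane. This inner factor has no singular part on the imaginary axis, because $F$ is entire. It contains no factor $e^{-az}$ with $a>0$, because the support of $p$ begins at $0$. So it is the Blaschke product of the zeros $\zeta$. These zeros are symmetric under conjugation, so the span of the translates is the orthogonal complement of the functions $t^je^{-\zeta t}$ in the statement.
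\end{proof}

\subsection{Proofs for superposition trawl functions}
For $\lambda>0$ put $c_\lambda(t)=\int_0^\infty p(u)p(t+u)e^{-\lambda u}du=A(t,\lambda)/(1-e^{-\lambda\tau})$. Then
\begin{equation}\label{eq:mix}
\gamma(t)=\int e^{-\lambda t}c_\lambda(t)\mu(d\lambda).
\end{equation}
The function $e^{-\lambda|t|/2}c_\lambda(|t|)$ is the convolution of $p(u)e^{-\lambda u/2}\ind_{[0,\infty)}(u)$ with its reflection, so
\begin{equation}\label{eq:line}
\int_\R e^{-i\omega t}e^{-\lambda|t|/2}c_\lambda(|t|)dt=|P(\lambda/2+i\omega)|^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sup}]
Suppose that $\tilde\gamma=\gamma$. We first separate the rates $\lambda$ in \eqref{eq:mix}. Write $c_\lambda(t)=\sum_kc_{\lambda,k}e^{-z_kt}$. By \eqref{eq:Afourier}, the Cauchy--Schwarz inequality and Parseval's identity,
\[
\sum_k|c_{\lambda,k}|\le(1-e^{-\lambda\tau})^{-1}\int_0^\tau p^2(u)du,
\]
which is $\mu$-integrable. Thus $\gamma(t)=\int_\C e^{-\zeta t}\sigma(d\zeta)$, where the finite complex measure $\sigma$ places $c_{\lambda,k}\mu(d\lambda)$ on the half-line $\{z_k+\lambda:\lambda>0\}$. Define $\tilde\sigma$ likewise, using the period of $\tilde p$. For $\re z<0$,
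\[
\int_\C\frac{(\sigma-\tilde\sigma)(d\zeta)}{\zeta-z}=\int_0^\infty e^{zt}(\gamma(t)-\tilde\gamma(t))dt=0.
\]
The left-hand side is analytic outside a locally finite union of closed horizontal half-lines, whose complement is connected. So it vanishes almost everywhere in $\C$. Its distributional derivative $\partial/\partial\bar z$ is $-\pi(\sigma-\tilde\sigma)$, and hence $\sigma=\tilde\sigma$. Summing over the half-lines with the weights $e^{-it\im\zeta}$, we obtain
\[
c_\lambda(t)\mu(d\lambda)=\tilde c_\lambda(t)\tilde\mu(d\lambda)\qquad\text{for every }t\ge0.
\]
The case $t=0$ gives $\mu=v\tilde\mu$, where $v(\lambda)=\tilde c_\lambda(0)/c_\lambda(0)$ is positive and continuous. By continuity, $\tilde c_\lambda=v(\lambda)c_\lambda$ for every $\lambda>0$ in the common support of $\mu$ and $\tilde\mu$. For these $\lambda$, \eqref{eq:line} shows that
\begin{equation}\label{eq:mod}
|\tilde P(z)|^2=v(\lambda)|P(z)|^2\quad\text{on }\re z=\lambda/2.
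\end{equation}

(1) If $g$ is not exponential, then \eqref{eq:mod} holds for two values $\lambda_1<\lambda_2$. We now use the reflection argument for parallel lines, cf.\ \citet{MW} and \citet{We1}. The meromorphic function $\phi=\tilde P/P$ is real on the real axis, so \eqref{eq:mod} extends to $\phi(z)\phi(\lambda_j-z)=v(\lambda_j)$ on $\C$. Consequently $\phi(z+\delta)=e^{c\delta}\phi(z)$, where $\delta=\lambda_2-\lambda_1$ and $e^{c\delta}=v(\lambda_2)/v(\lambda_1)$. Exchanging the two models if necessary, we may assume that $c\le0$.

Choose $x>0$ with $P(x)\ne0$, and put $C=\phi(x)e^{-cx}$. Then $\tilde P(z)-Ce^{cz}P(z)$ vanishes at $z=x+n\delta$ for all $n\ge0$. It is the Laplace transform of the bounded function $\tilde p(u)-Cp(u+c)\ind_{[-c,\infty)}(u)$. By the substitution $y=e^{-\delta u}$ and the Weierstrass approximation theorem, this function is zero almost everywhere. As $\tilde p$ is a profile, $c=0$ and $\tilde p=Cp$. Then $v\equiv C^2$ and $\tilde g=g/C^2$. The converse is clear.

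(2) If $\mu$ is concentrated at $\lambda$, then so is $\tilde\mu$, and \eqref{eq:mod} gives the stated conditions with $\kappa^2=v(\lambda)$. They are sufficient by \eqref{eq:mix} and \eqref{eq:line}. For the last claim, let $\omega=\pi/\tau$ and
\[
\tilde p(u)=p(u)+\int_0^uh(s)p(u-s)ds,\qquad h(s)=\frac{\lambda^2}\omega\sin\omega s-2\lambda\cos\omega s.
\]
Since $h(s+\tau)=-h(s)$, the function $\tilde p$ is $2\tau$-periodic. It is a profile, because by Gronwall's inequality $\tilde p=0$ on $[0,\epsilon]$ would force $p=0$ there. Finally, $\tilde P(z)/P(z)=((z-\lambda)^2+\omega^2)/(z^2+\omega^2)$ is non-constant and has modulus one on $\re z=\lambda/2$.
\end{proof}

By \eqref{eq:mix} and periodicity, $\gamma(n\tau)=\int e^{-\lambda n\tau}c_\lambda(0)\mu(d\lambda)$. A finite measure on $[0,1]$ is determined by its moments. Hence the values $\gamma(n\tau)$, $n\ge0$, determine the measure $c_\lambda(0)\mu(d\lambda)$, where $c_\lambda(0)$ is the Laplace transform of $p^2$. The last two proofs use this observation.

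\begin{proof}[Proof of Proposition \ref{prop:fact}]
At $t=n\tau$, \eqref{eq:fact} says that $\gamma(n\tau)=C\int e^{-\lambda n\tau}\lambda^{-1}\mu(d\lambda)$ for a constant $C$. Hence $c_\lambda(0)=C/\lambda$ on a set of positive Lebesgue measure, and by analyticity for all $\lambda>0$. So $p^2\equiv C$, and the continuous function $p$ is constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:supgamma}]
The values $\gamma(n\tau)$ determine $\Gamma(H)^{-1}\alpha^H\lambda^{H-1}e^{-\alpha\lambda}c_\lambda(0)$ for all $\lambda>0$. As $\lambda\downarrow0$, this is asymptotic to a positive multiple of $\lambda^{H-2}$, which determines $H$. We then know the Laplace transform of $\alpha^Hp^2(u-\alpha)\ind_{[\alpha,\infty)}(u)$. The support of this function begins at $\alpha$, so $\alpha$ and $p^2$ are determined. A trigonometric polynomial is determined up to sign by its square.

For the second claim, let $\theta$ consist of the real coefficients of $p$, together with $\alpha$ and $H$. The functions $\gamma_\theta(n\tau)=\int_{n\tau}^\infty p^2(u)(1+u/\alpha)^{-H}du$ extend holomorphically to complex $\theta$ with $\re\alpha>0$ and $\re H>1$. So the sets
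\[
Z_J=\{(\theta,\tilde\theta):\gamma_\theta(n\tau)=\gamma_{\tilde\theta}(n\tau)\text{ for }0\le n\le J\}
\]
form a decreasing sequence of complex analytic sets. Such a sequence is eventually constant on every compact subset of the domain, see \citet[\S5]{Ch}. Hence, on the given parameter set, equality at the lags $0,\tau,\dots,J\tau$ implies equality at all lags $n\tau$ once $J$ is large enough.
\end{proof}

\end{document}
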